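# Differentially Private AUC and AUUC Maximization with a Characterization of Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of binary classifiers can be learned under approximate differential privacy exactly when its Littlestone dimension is finite. We settle the corresponding question for ranking, where a scoring function is judged by the area under its ROC curve (AUC) or its uplift curve (AUUC). A class of scoring functions is privately learnable if and only if its comparisons with one fixed individual have uniformly bounded Littlestone dimension. This condition is strictly weaker than those required by the two usual reductions to private classification. The proof writes each area as an average over pairs and covers the dependency graph of the pairs by cliques. It also characterizes the classes of binary kernels, of any order, whose U-statistics can be released privately. Finally, we show that proper private learning with a pairwise loss can require a sample exponential in the dimension, whereas a polynomial sample suffices for classification.

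## 1 Introduction

Many decisions are made by sorting people. A hospital orders patients by risk, and a public programme orders applicants by expected benefit. The ordering is learned from sensitive records, so it should not reveal any one of them.

**Ranking as a privacy problem.** Differential privacy [2] formalizes this requirement, and the first question about any task is which model classes remain learnable under it. For binary classification, the answer is the classes of finite Littlestone dimension [3, 4]. To our knowledge, no such answer was known for ranking. Existing guarantees concern convex pairwise losses [6] or the estimation of a single pairwise statistic [7, 8].

**Illustrative example.** Suppose that individuals belong to strata $j\in\mathbb N$ of fixed priority and have a measurement $u\in\mathbb Q\cap(0,1)$. In each stratum we must decide whether large or small measurements come first:
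$$f_\sigma(j,u)=2j+\sigma_j u,\qquad \sigma\in\{-1,1\}^{\mathbb N}.\tag{1}$$

**Why the usual reductions fail.** One may try to learn the level sets $\{f_\sigma>t\}$. They include the thresholds on an infinite ordered set, which cannot be learned privately [3]. One may instead form disjoint pairs of records and apply a private classifier to the comparisons $\mathbb 1[f_\sigma(x)>f_\sigma(x')]$. These shatter the pairs $((j,\frac13),(j,\frac23))$, so even their VC dimension is infinite. Nevertheless, the class (1) is privately learnable.

**Importance of the dependency graph.** Betlei, Diemert and Amini [1] write AUUC as a sum of bipartite ranking terms by reversing the control labels. They then treat the pairs as a dependent classification sample and cover its dependency graph by independent sets. We keep their reduction, but use the cliques of that graph, each consisting of the pairs that share one individual. Bounded complexity on these cliques turns out to be necessary and sufficient for private learning.

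**Our contributions.**

- (a) Theorem 1 characterizes private learnability for AUC and AUUC (Section 3.2).
- (b) Algorithm 1 privately releases the performance of every model in the class at once. Theorem 2 characterizes when this is possible for statistics of any order (Section 3.3).
- (c) Theorem 3 gives an exponential separation between pairwise and ordinary proper private learning (Section 4).

These results concern sample size. The algorithm is not computationally efficient.

## 2 Background

**Notations.** The feature space $\mathcal X$ is countable. This only avoids questions of measurability, and no bound depends on its size. A record is $z=(x,y)$, with $y$ in a finite label set. Records are i.i.d. from an unknown law $D$, and primes denote independent copies. We write $\mathcal F$ for a class of functions $\mathcal X\to\mathbb R$, and set $h_f(x,x')=\mathbb 1[f(x)>f(x')]$. The letter $C$ denotes absolute constants.

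**How are rankings evaluated?** For $Y\in\{0,1\}$, $AUC(f)$ is the probability that a positive example is scored above a negative one, with ties counted as one half. We use the normalization
$$G(f)=\lambda\left(AUC(f)-\tfrac12\right),\qquad \lambda=\mathbb P(Y=1)\,\mathbb P(Y=0).$$

In a randomized trial, each record also has a treatment $T\in\{0,1\}$, independent of $X$, with known $\rho=\mathbb P(T=1)\in(0,1)$. Put $\tau(x)=\mathbb E[Y\mid x,T=1]-\mathbb E[Y\mid x,T=0]$. Let $R_f(X)\in[0,1]$ be the fraction of the population ranked ahead of $X$, with ties broken at random. Then
$$AUUC(f)=\int_0^1\mathbb E\big[\tau(X)\,\mathbb 1[R_f(X)\le t]\big]\,dt .$$

**Formalization of private learning.** Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and likewise with the laws exchanged. An algorithm is *$(\varepsilon,\delta)$-private* if its output laws on any two inputs differing in one record are $(\varepsilon,\delta)$-close.

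**Definition 1.** The class $\mathcal F$ is *privately learnable for AUC* if, for every $\alpha>0$, there are $n$, $\varepsilon<\infty$ and an $(\varepsilon,\alpha/n)$-private algorithm on $n$ records whose output $g:\mathcal X\to\mathbb R$ satisfies
$$\mathbb E\,G(g)\ge\sup_{f\in\mathcal F}G(f)-\alpha\quad\text{for every }D.$$
The definition for AUUC is the same, with $AUUC$ in place of $G$.

This definition is permissive, which strengthens the impossibility result. Our algorithm works for arbitrarily small $\varepsilon$ and $\delta$, and returns a member of $\mathcal F$.

**Basic dimensions.** Let $\mathcal C$ be a class of binary functions on $\mathcal X$. A *query tree* is a binary tree whose internal nodes carry members of $\mathcal C$. A point $x$ starts at the root and, at a node carrying $c$, moves to the child numbered $c(x)$. Let $\dim(\mathcal C)$ be the supremum of the depths of complete query trees in which every leaf is reached by some point.

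Exchanging the roles of points and functions defines the Littlestone dimension, so $\dim$ is the dual Littlestone dimension. A *ladder* of length $m$ consists of points $x_1,\dots,x_m$ and functions $c_1,\dots,c_m$ with $c_t(x_i)=\mathbb 1[i\le t]$.

**Fact 1** (Shelah, Hodges; see [3, Theorem 3]). *A class of Littlestone dimension at least $d$ has a ladder of length $\lfloor\log_2d\rfloor$. A class with a ladder of length $m$ has Littlestone dimension at least $\lfloor\log_2m\rfloor$.*

Exchanging points and functions preserves ladders, after reversing the indices. Hence Fact 1 also holds for $\dim$.

## 3 On the Private Learnability of AUC and AUUC

We first turn both areas into averages over pairs (Section 3.1). We then state the characterization (Section 3.2), give the algorithm (Section 3.3) and discuss earlier work (Section 3.4). Full proofs are in the Appendix.

### 3.1 Connection between Areas and Pairwise Averages

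Identity (3) below is [1, Proposition 1] in our notation.

**Proposition 1.** *For binary labels,*
$$G(f)=\tfrac12\,\mathbb E\big[(Y-Y')\,h_f(X,X')\big].\tag{2}$$
*In a trial, let $G^T$ be the value of $G$ in the treated arm, and $\tilde G^C$ its value in the control arm with reversed labels. Then*
$$AUUC(f)=\tfrac12\,\mathbb E\,\tau(X)+G^T(f)+\tilde G^C(f).\tag{3}$$
*A class is privately learnable for AUUC if and only if it is privately learnable for AUC.*

*Sketch of proof.* Integrating over budgets compares each individual with an independent one. Label reversal then converts either problem into the other, one record at a time.

### 3.2 Anchored Dimension and Characterization

Equation (2) is a case of the following form. For $k\ge2$, let $\mathcal H$ be a class of binary functions on $\mathcal X^k$, and let $w$ be a $[-1,1]$-valued function of $k$ labels. Put
$$U(h)=\mathbb E\big[w(Y_1,\dots,Y_k)\,h(X_1,\dots,X_k)\big].$$

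**Definition 2.** A *slice* of $\mathcal H$ is the class of functions on $\mathcal X$ obtained by fixing all arguments but one at given points, called *anchors*. The *anchored dimension* $\operatorname{adim}(\mathcal H)$ is the supremum of $\dim$ over all slices. We set $\operatorname{adim}(\mathcal F)=\operatorname{adim}(\{h_f:f\in\mathcal F\})$.

At an anchor $a$, the two slices of $\mathcal F$ consist of the sets $\{x:f(x)>f(a)\}$ and of the sets $\{x:f(x)<f(a)\}$. By Fact 1, the anchored dimension is finite exactly when the slices have uniformly bounded Littlestone dimension.

**Theorem 1.** *A class $\mathcal F$ is privately learnable for AUC, or equivalently for AUUC, if and only if $\operatorname{adim}(\mathcal F)<\infty$. More precisely:*

*(i) Let $\operatorname{adim}(\mathcal F)\le d$ with $d\ge1$, and let $\alpha,\beta,\varepsilon,\delta\in(0,1]$. There is an $(\varepsilon,\delta)$-private algorithm using*
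$$n\le(2/\alpha)^{Cd}\,\frac1\varepsilon\log\frac2{\beta\varepsilon\delta}$$
*records that returns $f\in\mathcal F$ with $G(f)\ge\sup_{\mathcal F}G-\alpha$, with probability at least $1-\beta$.*

*(ii) Let $\operatorname{adim}(\mathcal F)=\infty$. For all $n$, $\varepsilon$ and $\delta$, the output $g$ of any $(\varepsilon,\delta)$-private algorithm on $n$ records satisfies*
$$\sup_{D:\ \mathbb P(Y=1)=1/2}\Big(\sup_{f\in\mathcal F}AUC(f)-\mathbb E\,AUC(g)\Big)\ge\frac18-\frac{n\delta}2 .$$

*Sketch of proof.* Part (i) follows from Theorem 2 below. For (ii), we put half of the mass on an anchor and half on a ladder. A good ranking would locate a threshold on the ladder, which a Ramsey argument forbids.

The difficulty in (i) is that the useful anchors are themselves private records. The next result provides a summary of the population that refers to no anchor.

**Definition 3.** Let $\mu$ be the law of $(X_1,\dots,X_k)$, and let $\gamma<1/2$. A set $A\subseteq\mathcal X^k$ of positive mass is *$\gamma$-good* if, for every $h\in\mathcal H$, some value $v_A(h)\in\{0,1\}$ satisfies
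$$\mu\big(A\cap\{h\ne v_A(h)\}\big)\le\gamma\,\mu(A).$$
The function $v_A$ on $\mathcal H$ is the *vote* of $A$.

**Proposition 2.** *Let $\operatorname{adim}(\mathcal H)\le d$ with $d\ge1$, let $0<\gamma\le1/5$, and put $J=(k/\gamma)^{5kd}$. There are at most $J$ disjoint $\gamma$-good sets, each of mass at least $1/J$, whose union has mass at least $1-\gamma$.*

*Sketch of proof.* Split the sets that are not good, down to depth $L$. Once the anchors are fixed, at most $M=(eL/d)^d$ leaves can be reached. For $k=2$, every pair lies in one row and one column, which gives $\sum_A\sqrt{\mu(A)}\le M$ over the leaves. Exponentially small leaves therefore have little total mass.

### 3.3 Vote-and-Select Algorithm

By Proposition 2, $U$ is uniformly close to a combination of $J$ votes. A large enough sample recovers each vote *exactly*, as a function on all of $\mathcal H$. Separate batches of records can therefore propose the very same approximation to $U$, and a proposal shared by many batches can be published privately.

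> **Algorithm 1: Vote-and-Select**
>
> **Input:** $n=Bkr$ records. Put $\gamma=1/\lceil5/\alpha\rceil$ and $J=(k/\gamma)^{5kd}$. The integers $r$ and $B$ are given in (6).
>
> 1. Split the records into $B$ batches, and each batch into $k$ groups of size $r$. The *grid* of a batch consists of the $r^k$ tuples whose $j$-th entry comes from group $j$. Let $\hat U(h)$ be the average of $wh$ over the grid.
> 2. For each subset $E$ of the grid, let $v_E(h)=1$ if $h=1$ on more than half of $E$, and $v_E(h)=0$ otherwise.
> 3. The *list* of a batch is the set of functions $Q=\sum_{i=1}^Jc_iv_{E_i}$ on $\mathcal H$, with $c_i\in\frac\gamma J\mathbb Z\cap[-1,1]$, such that $\sup_h|Q(h)-\hat U(h)|\le4\gamma$.
> 4. Let $N(Q)$ be the number of lists containing $Q$. Add a symbol $\perp$ with $N(\perp)=B/2$. Draw one of the listed functions, or $\perp$, with probability proportional to $e^{\varepsilon N/2}$.
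>
> **Output:** the function drawn, or the zero function if $\perp$ is drawn.

**Theorem 2.** *Let $\mathcal H$ be a class of binary functions on $\mathcal X^k$.*

*(i) Let $\operatorname{adim}(\mathcal H)\le d$ with $d\ge1$. For every $w$ and all $\alpha,\beta,\varepsilon,\delta\in(0,1]$, Algorithm 1 is $(\varepsilon,\delta)$-private and uses*
$$n\le(2k/\alpha)^{Ck^2d}\,\frac1\varepsilon\log\frac2{\beta\varepsilon\delta}$$
*records. With probability at least $1-\beta$, its output satisfies $\sup_h|Q(h)-U(h)|\le\alpha$.*

*(ii) Let $\operatorname{adim}(\mathcal H)=\infty$ and $\alpha=k^{-k}/8$. There is a weight $w$ such that, for all $n$ and $\varepsilon$, no $(\varepsilon,\alpha/n)$-private algorithm on $n$ records achieves $\mathbb E\sup_h|Q(h)-U(h)|\le\alpha$ for every $D$.*

*Sketch of proof.* One function, determined by $D$ alone, belongs to most lists, and most lists contain only accurate functions. Changing a record changes only one list. Part (ii) again uses a ladder.

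### 3.4 Related Works

**Private classification.** Finite Littlestone dimension is necessary [3] and sufficient [4] for private classification, and a proper learner needs only polynomially many records in that dimension [5]. Private synthetic data for one-record queries is studied in [9]. Privacy implies online learnability for general classification problems [10]. Our lower bounds follow the Ramsey method of [3], with Hilbert's inequality replacing its binary search step.

**Learning from tuples.** Agarwal and Roth [11] began the study of learnability for bipartite ranking. The VC dimension of slices governs non-private learning from tuples [12, 13], and Lemma 2 is a bound of that kind. The private methods of [6, 7, 8] do not treat arbitrary classes.

**Stable regularity.** Good sets and their construction by splitting are due to Malliaris and Shelah [14]. Majority votes are connected with learning in [15]. Stability of slices was studied by Terry and Wolf [16]. Chernikov and Towsner [17] proved qualitative partition theorems for slice-wise stable ternary relations, and Proposition 2 is a quantitative statement of that type.

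**Private selection.** Step 4 is the known device of choosing from lists of bounded size [18, 19], also used in [5]. We include its short analysis.

## 4 Examples and tightness

**Private ranking does not imply online learning of comparisons.** In example (1), the comparisons with an anchor depend only on the sign chosen in its stratum. Each slice therefore has two members, so $\operatorname{adim}\le2$ and the class is privately learnable. Its comparisons have infinite VC dimension, so they admit no finite mistake bound.

**Linear scorers are not privately learnable.** Take the rational points of the unit disc, the anchor $0$, and $x_i=\frac12(i/m,1)$. Weight vectors positively proportional to $(-1,(t+\frac12)/m)$ give a ladder of length $m$, for every $m$. Theorem 1(ii) therefore applies to the norm-bounded linear class of [1], already in dimension two.

**The dependence on $d$ must be exponential.** The class of all scoring functions on $N=2^d\ge4$ points has $\operatorname{adim}\le d$. Give the points equal mass and independent fair labels, and take $n\le N/2$. In (2), each ordered pair of distinct unseen points contributes on average $0$ for the learner and $1/(8N^2)$ for the ranking by true labels. That ranking is optimal on every unordered pair, so the expected regret is at least $1/64$. At small constant accuracy, the worst-case sample size is thus $2^{\Theta(d)}$.

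**Pairwise losses are exponentially harder than classification.** The preceding example does not use privacy, and its slices have large Littlestone dimension. For general pairwise losses, privacy forces an exponential cost even when both dimensions are small.

**Theorem 3.** *For every $d\ge2$ there is a class $\mathcal H$ of binary losses on pairs, all of whose slices have Littlestone dimension and $\dim$ at most $d$, with the following property. Take $w=1$. Suppose that a $(1,4^{-d-2})$-private algorithm returns $h\in\mathcal H$ with $U(h)\le1/4$, with probability at least $3/4$, whenever $\min_{\mathcal H}U=0$. Then it uses more than $2^{d/2-1}$ records.*

*Sketch of proof.* Each individual holds fewer than $2^d$ integers, and any two individuals share one. A good model is a threshold among these integers. Each integer affects only two individuals, so the Ramsey argument applies.

With the same parameters, $2^{O(d)}$ records suffice by Theorem 2, while $\operatorname{poly}(d)$ records suffice for proper classification [5].

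## 5 Conclusion and future works

Private learnability for AUC and AUUC is decided by the comparisons with a single anchor. The same condition decides whether U-statistics of any order can be released privately.

We leave open whether rankings can be learned from a sample polynomial in the Littlestone dimension of their slices. By Theorem 3, a proper learner achieving this would have to use structure specific to rankings, such as transitivity.

## Appendix: Proofs

### Proof of Proposition 1

Let $X^+$ and $X^-$ be independent positive and negative examples. Conditioning on the labels gives
$$\mathbb E[(Y-Y')h_f(X,X')]=\lambda\,\mathbb E\operatorname{sign}\big(f(X^+)-f(X^-)\big)=\lambda\,(2AUC(f)-1),$$
which is (2).

Next, $AUUC(f)=\mathbb E[\tau(X)(1-R_f(X))]$, and
$$\mathbb E[1-R_f(X)\mid X]=\tfrac12+\tfrac12\,\mathbb E[h_f(X,X')-h_f(X',X)\mid X].$$
Therefore
$$AUUC(f)=\tfrac12\,\mathbb E\tau(X)+\tfrac12\,\mathbb E\big[(\tau(X)-\tau(X'))\,h_f(X,X')\big].\tag{4}$$
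Expanding $\tau$ and applying (2) in each arm gives (3).

For the equivalence, put $\kappa=\min(\rho,1-\rho)$. Given a trial record, reverse its label if $T=0$. Keep the result with probability $\kappa/\rho$ if $T=1$, and $\kappa/(1-\rho)$ if $T=0$. Otherwise replace it by a fair coin. The new label has conditional mean $\frac12+\kappa\tau(x)$. By (2) and (4), $AUUC=\frac12\mathbb E\tau+G/\kappa$, where $G$ refers to the new label.

Conversely, given a binary-labelled record, draw $T$ independently with mean $\rho$ and reverse the label if $T=0$. The resulting trial has $\tau(x)=2\,\mathbb E[Y\mid x]-1$, so $AUUC=\frac12\mathbb E\tau+2G$.

Both maps act independently on each record, so they preserve privacy. ∎

### Proof of Proposition 2

**Lemma 1** (see [20]). *If $\dim(\mathcal C)\le d$, then at most $\sum_{i\le d}\binom Li$ leaves are reached in any query tree of depth at most $L$.*

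*Proof.* Define the dimension of a subset of $\mathcal X$ by using only its points, and give the empty set dimension $-1$. We prove the bound for all subsets, by induction on $L$. It is clear for a tree with a single node.

Otherwise the root splits the subset in two. The parts cannot both have dimension $d$, since joining their trees would give depth $d+1$. The count is therefore at most
$$\sum_{i\le d}\binom{L-1}i+\sum_{i\le d-1}\binom{L-1}i=\sum_{i\le d}\binom Li.\qquad∎$$

Put $\nu=k/\gamma\ge10$, $q=\lceil4\nu\ln\nu\rceil\le5\nu\ln\nu$, $L=dq$ and $c=e^{-\gamma L}$. Then $c\ge\nu^{-5kd}=1/J$.

Grow a tree from the root $\mathcal X^k$. Whenever a node of depth less than $L$ is not $\gamma$-good, split it by some $h\in\mathcal H$ that witnesses this. Each child has between a fraction $\gamma$ and a fraction $1-\gamma$ of its parent's mass. Leaves of depth $L$ thus have mass at most $c$, so every leaf of mass greater than $c$ is $\gamma$-good.

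For a leaf $A$, let $m_j(A)$ be the mass of its projection onto the coordinates other than $j$. Fixing those coordinates turns our tree into a query tree for a slice. By Lemma 1, at most $M=(eq)^d$ leaves are then reached. Averaging over the fixed coordinates gives $\sum_Am_j(A)\le M$ for each $j$.

The Loomis–Whitney inequality for product measures [21] states that $\mu(A)^{k-1}\le\prod_jm_j(A)$. With the inequality of arithmetic and geometric means, it yields
$$\sum_A\mu(A)^{1-1/k}\le\sum_A\frac1k\sum_jm_j(A)\le M.$$

Since $eq\le\nu^3$ for $\nu\ge10$, the leaves of mass at most $c$ have total mass at most
$$Mc^{1/k}=\big(eq\,e^{-q/\nu}\big)^d\le(\nu^3\nu^{-4})^d\le\gamma .$$
The remaining leaves have the required properties. ∎

### Proof of Theorem 2(i)

We use the following standard consequence of symmetrization, contraction and chaining [22, Chapters 6 and 8]. Let $\mathcal C$ have VC dimension at most $V$, with $V\ge1$. Let $\varphi$ be a fixed function with $|\varphi|\le1$, and let $\hat D$ be the empirical law of $r$ records. Then, for an absolute constant $C_0$,
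$$\mathbb E\sup_{c\in\mathcal C}\big|(\hat D-D)(\varphi c)\big|\le C_0\sqrt{V/r}.\tag{5}$$

**Lemma 2.** *Let $\hat\mu=\hat D_1\times\dots\times\hat D_k$ be the uniform law on the grid of a batch. For any fixed function $\varphi$ of $k$ records with $|\varphi|\le1$,*
$$\mathbb E\sup_{h\in\mathcal H}\big|(\hat\mu-D^k)(\varphi h)\big|\le C_0k\sqrt{2^{d+1}/r}.$$

*Proof.* No slice shatters $2^{d+1}$ points. Otherwise we could index those points by $\{0,1\}^{d+1}$ and query the coordinates in turn, obtaining a complete tree of depth $d+1$. Now write
$$\hat\mu-D^k=\sum_{j=1}^k\hat D_1\times\dots\times\hat D_{j-1}\times(\hat D_j-D)\times D^{k-j}.$$
In term $j$, move the supremum inside the integral over the other coordinates. These are independent of $\hat D_j$, so (5) applies to each slice. ∎

Every list has at most $\Lambda=(2^{r^k}\cdot3J/\gamma)^J$ members, whatever the input. We take
$$r=\big\lceil2^{d+1}(32C_0kJ^2/\gamma)^2\big\rceil,\qquad B=\Big\lceil\frac C\varepsilon\log\frac{2\Lambda}{\beta\varepsilon\delta}\Big\rceil.\tag{6}$$
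Then $r=(2k/\alpha)^{O(kd)}$ and $\log\Lambda=(2k/\alpha)^{O(k^2d)}$, which gives the stated bound on $n=Bkr$. For $C$ large enough,
$$\theta:=\Lambda e^{\varepsilon/2-\varepsilon B/4}\le\frac\delta2,\qquad e^{-B/32}+(1+B\Lambda)e^{-\varepsilon B/8}\le\beta.\tag{7}$$

**Privacy.** Consider two inputs differing in one record. Let $P,P'$ be the laws in Step 4, and $Z,Z'$ their normalizing constants. Only one list differs.

At most $\Lambda$ outcomes are available under the first input alone, and each has count one. Since $\perp$ has weight $e^{\varepsilon B/4}$, their total probability is at most $\theta$. The same holds for the second input.

The weight of a common outcome changes by a factor of at most $e^{\varepsilon/2}$. Hence $Z\ge e^{-\varepsilon/2}(1-\theta)Z'$, and every event $E$ satisfies
$$P(E)\le\theta+\frac{e^\varepsilon P'(E)}{1-\theta}.$$
Multiplying by $1-\theta$ gives $P(E)\le e^\varepsilon P'(E)+2\theta$, and $2\theta\le\delta$ by (7).

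**Accuracy.** Fix a family $\mathcal A$ given by Proposition 2. For $A\in\mathcal A$, round $D^k(w\mathbb 1_A)$ towards zero to a multiple $c_A$ of $\gamma/J$. Put
$$Q^*=\sum_{A\in\mathcal A}c_Av_A .$$
The uncovered mass, the minorities within the good sets, and the rounding each cause an error of at most $\gamma$. Thus $\sup_h|Q^*(h)-U(h)|\le3\gamma$.

For one batch, define
$$\Delta=\sup_h|\hat U(h)-U(h)|+\sum_{A\in\mathcal A}\sup_h\big|(\hat\mu-D^k)\big(\mathbb 1_A(2h-1)\big)\big|.$$
Apply Lemma 2 to $\mathcal H$ and to the class containing only the constant $1$. This gives
$$\mathbb E\Delta\le(1+3J)\,C_0k\sqrt{2^{d+1}/r}\le\frac\gamma{8J}.$$
Call the batch *typical* if $\Delta\le\gamma/J$. By Markov's inequality, this has probability at least $7/8$.

For all $A\in\mathcal A$ and $h\in\mathcal H$,
$$\big|D^k(\mathbb 1_A(2h-1))\big|\ge(1-2\gamma)/J>\gamma/J.$$
In a typical batch, $\hat\mu(\mathbb 1_A(2h-1))$ therefore has the same sign as its expectation, for every $h$. If $E$ is the set of grid tuples lying in $A$, this says that $v_E=v_A$ on all of $\mathcal H$.

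Since also $\sup_h|Q^*(h)-\hat U(h)|\le4\gamma$, every typical batch lists $Q^*$. Moreover, every function it lists is within $5\gamma\le\alpha$ of $U$.

By Hoeffding's inequality, at least $3B/4$ batches are typical, except with probability $e^{-B/32}$. In that case $Q^*$ has weight at least $e^{3\varepsilon B/8}$. The outcomes with count at most $B/2$, including $\perp$, then have total probability at most $(1+B\Lambda)e^{-\varepsilon B/8}$. Any other outcome is listed by some typical batch, and so is accurate. The claim follows from (7). ∎

### A Ramsey lemma

Write a $K$-subset of $[m]=\{1,\dots,m\}$ as $S=\{s_1<\dots<s_K\}$. Two such sets are *adjacent* if these increasing sequences differ in exactly one position.

**Lemma 3.** *For all $K\ge2$, $\varepsilon<\infty$ and $\eta>0$ there is an $m$ with the following property. Let $(P_S)$ be laws on a common space, indexed by the $K$-subsets of $[m]$, that are $(\varepsilon,\delta')$-close for adjacent sets. Let $q_1,\dots,q_m$ be $[0,1]$-valued random variables on that space. Then there are $W\subseteq[m]$ with $|W|\ge2K$ and a number $p$ such that*
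$$|\mathbb E_Sq_t-p|\le K\delta'+\eta\qquad\text{for all $K$-subsets }S\subseteq W\text{ and all }t\in W\setminus S.$$

*Proof.* Put $\zeta=\eta/(3K+1)$, and choose an integer $H\ge3$ with $\pi e^\varepsilon/(\ln H-1)\le\zeta$. Colour each set $I=\{t_0<\dots<t_K\}$ by the vector
$$\big(\lfloor\mathbb E_{I\setminus\{t_i\}}q_{t_i}/\zeta\rfloor\big)_{i=0}^K .$$
For $m$ large, Ramsey's theorem gives a set $W$ of size $2K+H$ on which the colour is constant. So there are numbers $p_0,\dots,p_K$ such that $|\mathbb E_Sq_t-p_i|\le\zeta$ whenever $S\subseteq W$, $t\in W\setminus S$, and exactly $i$ elements of $S$ lie below $t$.

Fix $i\in[K]$. Let $u_1<\dots<u_H$ be the middle elements of $W$. Fix $i-1$ elements of $W$ below them and $K-i$ above them. Let $S_j$ consist of these elements and $u_j$. The sets $S_j$ are pairwise adjacent.

Let $\psi_j\le e^\varepsilon$ be the density of the measure $\min(P_{S_j},e^\varepsilon P_{S_1})$ with respect to $P_{S_1}$. By closeness, this measure omits mass at most $\delta'$ from $P_{S_j}$. Hence $a_{jl}=\mathbb E_{S_1}[\psi_jq_{u_l}]$ satisfies
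$$0\le\mathbb E_{S_j}q_{u_l}-a_{jl}\le\delta'.$$
For $j<l$, it follows that $a_{jl}-a_{lj}$ is within $\delta'+2\zeta$ of $p_i-p_{i-1}$.

Hilbert's inequality [23] states that $\big|\sum_{j\ne l}b_jb'_l/(l-j)\big|\le\pi\|b\|_2\|b'\|_2$ for real vectors $b,b'$. Applying it pointwise to $(\psi_j)$ and $(q_{u_l})$ gives
$$\Big|\sum_{j<l}\frac{a_{jl}-a_{lj}}{l-j}\Big|\le\pi e^\varepsilon H.$$
Since $\sum_{j<l}1/(l-j)\ge H(\ln H-1)$, we obtain $|p_i-p_{i-1}|\le\delta'+3\zeta$. Summing over $i$ proves the lemma with $p=p_0$. ∎

**Application to samples.** In the next two proofs, a record from a law $D_S$ is a fixed function of $(i,s_i,\xi)$. Here the index $i$ is uniform on $[K]$, and $\xi$ is independent randomness.

Given an $(\varepsilon,\delta)$-private algorithm on $n\le K$ records, let $P_S$ be its output law conditional on the $n$ indices being distinct. This is within total variation distance $n^2/K$ of its unconditional output law.

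Suppose that $S$ and $S'$ differ only in position $i$, and couple the two samples through their indices and $\xi$. They coincide unless $i$ is drawn, which has probability $n/K$, and they then differ in at most one record. So $P_S$ and $P_{S'}$ are $(\varepsilon,n\delta/K)$-close, and their total variation distance is at most $n/K$. Lemma 3 gives
$$|\mathbb E_Sq_t-p|\le n\delta+\eta\qquad(S\subseteq W,\ t\in W\setminus S).\tag{8}$$

### Proof of Theorem 2(ii)

Use the label set $[k]$ and the weight $w=\mathbb 1[(y_1,\dots,y_k)=(1,\dots,k)]$. Suppose that an algorithm as in the statement exists. Take $K=16n^2$, $\eta=1/16$, and $m$ from Lemma 3.

By Fact 1, some slice has a ladder $x_1,\dots,x_m$, $h_1,\dots,h_m$. Let $j$ be its free position and $(a_l)_{l\ne j}$ its anchors. Under $D_S$, draw a uniform label $l$. The feature is $a_l$ if $l\ne j$, and $x_{s_i}$ if $l=j$.

Then $U(h_t)=0$ for $t<s_1$, and $U(h_t)=k^{-k}$ for $t>s_K$. Let $q_t$ be $k^kQ(h_t)$ clipped to $[0,1]$, and take $W$ as in (8). Choose $S\subseteq W$ and $t_\pm\in W$ with $t_-<s_1$ and $s_K<t_+$. Accuracy gives
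$$\mathbb E_S(q_{t_+}-q_{t_-})\ge\frac34-\frac{2n^2}K=\frac58.$$
By (8), the same quantity is at most $2\alpha+2\eta<1/4$. This is a contradiction. ∎

### Proof of Theorem 1

**Part (i).** Apply Theorem 2(i) with $k=2$, $w(y,y')=(y-y')/2$ and accuracy $\alpha/2$. By (2), $U(h_f)=G(f)$. Return any $f$ maximizing $Q(h_f)$. A maximizer exists because $Q$ takes finitely many values.

**Part (ii).** Fix a large even $K$ and a small $\eta>0$, and take $m$ from Lemma 3. By Fact 1, some slice has a ladder of length $m$. Negating all scores and reversing all labels preserves AUC and exchanges the two kinds of slices. We may therefore assume that, for some anchor $a$,
$$f_t(x_i)>f_t(a)\iff i\le t .$$

Define $D_S$ as follows. With probability $1/2$, the record is $a$ with a fair label. Otherwise it is $(x_{s_i},\mathbb 1[i\le K/2])$. The labels are balanced.

For a scoring function $g$, put $\chi_t(g)=\operatorname{sign}(g(x_t)-g(a))$. Separating the cases in which each of $X^+$ and $X^-$ is the anchor gives
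$$2AUC(g)-1=\frac1{2K}\Big(\sum_{i\le K/2}\chi_{s_i}(g)-\sum_{i>K/2}\chi_{s_i}(g)\Big)+\frac{\omega(g)}4.\tag{9}$$
Here $\omega(g)\in[-1,1]$ is the average of $\operatorname{sign}(g(x_{s_i})-g(x_{s_l}))$ over $i\le K/2<l$.

Take $f=f_{s_{K/2}}$. Each term of the first sum in (9) equals $1$, each term of the second is at most $0$, and $\omega(f)=1$. Hence $2AUC(f)-1\ge1/2$.

Now let $g$ be the output of the algorithm, and apply (8) to $q_t=(1+\chi_t(g))/2$. Let $S$ consist of the first, third, …, $(2K-1)$-th elements of $W$. Replacing any $t\in S$ by its successor in $W$ gives an adjacent set that omits $t$. By (8) and the total variation bound for adjacent sets,
$$|\mathbb E_Sq_t-p|\le n\delta+\eta+n/K\qquad(t\in S).$$

Substituting in (9) and removing the conditioning gives
$$\mathbb E[2AUC(g)-1]\le\frac14+n\delta+\eta+\frac nK+\frac{2n^2}K .$$
Letting $K\to\infty$ and $\eta\to0$ proves (ii).

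**The characterization.** In (i), $n$ grows only logarithmically in $1/\delta$, so $n\delta$ can be made arbitrarily small. Since $G$ is bounded, a small $\beta$ turns the guarantee into one in expectation. Finite anchored dimension therefore implies Definition 1.

In (ii), $\lambda=1/4$, so the worst-case regret in $G$ is at least $1/32-n\delta/8$. This violates Definition 1 at $\alpha=1/40$. Proposition 1 transfers both conclusions to AUUC. ∎

### Proof of Theorem 3

Let $N=2^d$. An individual is a set $x\subseteq\mathbb N\times\{0,1\}$ with at most $N-1$ elements. For $t\in\mathbb N$, put $h_t(x,x')=1$ if $x\cap x'$ consists of a single element $(s,b)$ and $b\ne\mathbb 1[s\le t]$. Otherwise put $h_t(x,x')=0$. Let $\mathcal H=\{h_t:t\in\mathbb N\}$.

Fix an anchor $x$. The function $h_t(x,\cdot)$ depends only on the position of $t$ among the integers of $x$, so the slice has at most $N$ members. A point $x'$ matters only through whether $x\cap x'$ is a singleton, and which one. The slice thus distinguishes at most $N$ kinds of points. Both dimensions are therefore at most $d$.

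Number the edges of the complete graph on $N$ vertices from $1$ to $K=\binom N2$, which is even. For a $K$-set $S$, give each vertex the individual
$$\{(s_i,\mathbb 1[i\le K/2]) : \text{edge $i$ contains the vertex}\}.$$
Let $D_S$ be uniform on these $N$ individuals. The threshold $t=s_{K/2}$ has loss zero. Every $t\notin[s_1,s_K)$ has loss $K/N^2\ge3/8$. So the returned threshold $\hat t$ lies in $[s_1,s_K)$ with probability at least $3/4$.

Suppose that $n\le\sqrt N/2$. The sampled vertices are then distinct with probability at least $7/8$. Let $P_S$ be the output law conditional on this event. Then
$$P_S(s_1\le\hat t<s_K)\ge5/8.$$

Moving one $s_i$ changes at most two sampled records. With $\delta=4^{-d-2}$, the laws of adjacent sets are therefore $(2,4\delta)$-close. Apply Lemma 3 with $q_t=\mathbb 1[\hat t\le t]$ and $\eta=1/16$. Choose $S\subseteq W$ and $t_\pm\in W$ with $t_-<s_1$ and $s_K<t_+$. Since $4K\delta\le1/8$,
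$$\frac58\le\mathbb E_S(q_{t_+}-q_{t_-})\le2\Big(4K\delta+\frac1{16}\Big)\le\frac38,$$
a contradiction. Hence $n>2^{d/2-1}$. ∎
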